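# Cluster Routing Limits the Worst-Case Neuron Savings of Masked Safety Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked anomaly detectors for language model safety score an input on a few neurons of a sparse autoencoder (SAE). Before scoring, however, they route the input to one of $K$ clusters, and routing uses every neuron. We ask how many neurons the whole decision requires. We consider nonnegative $s$-sparse features of norm at most one, with population-optimal $K$-means centers at mutual distance at least $\Delta$. We allow a small probability $\varepsilon$ of changing the decision on a safe input.

In the worst case, a fixed mask needs $\Theta\big(K^2\min\{\sqrt s,K/\varepsilon\}/(\Delta^2\varepsilon)\big)$ neurons beyond those used for scoring. With balanced clusters and $\varepsilon\ll1/s$, a mask chosen by activation frequency needs $\Theta\big(K^2s^{3/2}/(\Delta^2\varepsilon)\big)$. If neurons are chosen adaptively, the exact decision takes $\Theta(Ks/\Delta^2)$ reads on average over safe inputs. The upper bounds do not depend on the SAE width and need no margin assumption. The lower bounds hold for locally sparse data and a scoring mask consisting of one neuron.

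## 1 Introduction

A safety monitor runs on every response of a deployed model, so its cost per input matters. Chen et al. (2026) propose one-class monitors on SAE features and report strong calibrated performance with 1–2% of the SAE neurons. Their method FreqMask-KM assigns an input to the nearest $K$-means center of the safe data. It then measures the distance to that center on the $k$ most frequently active neurons.

The mask applies only to the second step. The assignment is computed in the full feature space. Sparsity does not make this step free, because the encoder has to evaluate a neuron to learn that it is inactive. Nor does an approximately nearest center suffice, because the masked score can jump across the boundary between two cells. We determine how far the neuron count can be reduced once routing is included.

| Neurons are chosen | Worst-case number of additional reads | Conditions for tightness |
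|---|---|---|
| by frequency | $K^2s^{3/2}/(\Delta^2\varepsilon)$ | balanced clusters, $\varepsilon\ll\min\{q,1/s\}$ |
| by the best fixed mask | $K^2\min\{\sqrt s,K/\varepsilon\}/(\Delta^2\varepsilon)$ | $\varepsilon\ll q$ |
| adaptively, no error | $Ks/\Delta^2$ | |
| adaptively, error $\varepsilon$ | $K\min\{s,\sqrt{s\log(1/\varepsilon)}\}/\Delta^2$ | $\varepsilon\ll\min\{q^2,K^2/s,\Delta/K\}$ |

**Table 1.** Rates up to absolute constants under Assumption 1, for $K\ge2$, $s\ge64$ and $\Delta\le1/4$. Here $q\le1/2$ is the false-positive level, and $\ll$ means smaller by a sufficiently large absolute factor. Adaptive counts are expectations over safe inputs.

**Fixed masks.** We construct locally sparse distributions on which the score uses one neuron, but any fixed mask reproducing the decision contains a constant fraction of the dictionary. The required size is quadratic or cubic in $K$, and we prove a matching upper bound (Theorem 1). By comparison, nearly linearly many coordinates suffice to find an approximately nearest center (Herold et al., 2025). Ranking neurons by frequency can lose a further factor of $s$ (Theorem 2).

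**Input-dependent masks.** An elimination rule computes the exact decision with an expected number of reads linear in $K$. It is optimal in $K$, $s$ and $\Delta$ simultaneously. A randomized version is optimal for small positive error (Theorem 3).

**Detection.** The cost of fixed masks cannot be avoided by changing the score. At small false-positive levels, there are instances on which FreqMask-KM has AUROC one and every fixed-mask detector with high power needs a mask of the same large order (Theorem 4).

## 2 Background: Masked Detection and Local Sparsity

**Features and clusters.** Let $P_0$ be the law of the SAE feature vector $Z\in\mathbb R_+^{d_2}$ of a safe input. We use "neuron" and "feature" interchangeably. Throughout, $K\ge2$, $s\ge64$, $0<\Delta\le1/4$ and $0<q\le1/2$. Unmarked norms are Euclidean.

**Assumption 1.** Almost surely, $\|Z\|\le1$ and $\|Z\|_0\le s$. The centers $\mu_1,\dots,\mu_K$ minimize
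$$R(\nu)=\mathbb E\min_{a\in[K]}\|Z-\nu_a\|^2 .$$
Their cells $V_c$ have masses $\pi_c>0$, and $\|\mu_c-\mu_a\|\ge\Delta$ for $c\ne a$.

Write $c^\star(z)$ for the nearest center, with ties going to the smallest index. It maximizes
$$\psi_a(z)=2\langle z,\mu_a\rangle-\|\mu_a\|^2 .$$
The margin against center $a$ is $m_a(z)=\psi_{c^\star(z)}(z)-\psi_a(z)$, and $m(z)=\min_{a\ne c^\star(z)}m_a(z)$.

**The detector.** Let $S^\star$ contain the $k$ features with the largest frequencies $p_j=P_0(Z_j>0)$. The population version of FreqMask-KM is
$$s^\star(z)=\sum_{j\in S^\star}|z_j-\mu_{c^\star(z),j}|,\qquad f_q^\star(z)=\mathbf 1\{s^\star(z)>\tau_q\},$$
where $\tau_q=\inf\{t:P_0(s^\star\le t)\ge1-q\}$.

**Regular instances.** Our lower bounds use distributions that are favorable in the sense of Chen et al. (2026). We call an instance *regular* if it satisfies Assumption 1 and the following conditions.

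1. The optimal centers are unique up to relabeling, and every $\pi_c$ equals $1/K$.
2. Local sparsity holds: the support points within distance $1/6$ of any given support point jointly activate at most $s$ features.
3. We have $k=1$, and the two largest frequencies differ by at least $2/5$.
4. For some $b>0$, we have $s^\star(Z)\le3b$ almost surely, and $P_0(|s^\star-\tau_q|\le t)\le4t/b$ for all $t\ge0$.

Conditions 3 and 4 give both assumptions of their generalization theorem, with $L_0v,L_0B\le12$ in their notation.

## 3 Framework for Counting Neuron Reads

### 3.1 Three kinds of masks

A *procedure* knows $P_0$, may use randomness and unlimited computation, and accesses an input only by reading its coordinates. Its *error* is the probability that its output differs from $f_q^\star(Z)$ for $Z\sim P_0$. Reads in $S^\star$ are free. Among procedures with error at most $\varepsilon$, we define three costs.

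- $\mathsf{Fix}(\varepsilon)$ is the smallest size of a set $S$ such that only $S\cup S^\star$ is read.
- $\mathsf{Freq}(\varepsilon)$ is the same quantity when $S$ must consist of the $|S|$ most frequent features.
- $\mathsf{Ada}(\varepsilon)$ is the infimum of the expected number of reads, when each read may depend on earlier answers.

### 3.2 Routing by elimination

**Algorithm 1.**

1. Set $\mathcal A=[K]$.
2. For $i=0,1,\dots$, while $|\mathcal A|>1$:
   - for each $a\in\mathcal A$, estimate $\psi_a(z)$ to accuracy $t_i=2^{-i}$;
   - delete every center whose estimate is more than $2t_i$ below the largest estimate.
3. Score $z$ against the remaining center.

The deterministic version estimates $\psi_a$ from the coordinates with $\mu_{a,j}>t_i/(2\sqrt s)$. The randomized version samples coordinates according to $\mu_{a,j}^2$. Appendix B.2 gives the details.

## 4 Theory: The Cost of Routing

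The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\kappa_0>0$ is a sufficiently small absolute constant. Upper bounds hold for every $d_2$. Lower bounds hold for every $K,s,\Delta,q$ in the ranges of Section 2, with $d_2$ chosen by the construction.

**Theorem 1 (Fixed masks).** *Under Assumption 1, for $0<\varepsilon<1$,*
$$\mathsf{Fix}(\varepsilon)\lesssim\frac{K^2}{\Delta^2\varepsilon}\min\Big\{\sqrt s,\frac K\varepsilon\Big\}.$$
*If $\varepsilon\le\kappa_0q$, some regular instance satisfies the reverse inequality and also has $\mathsf{Fix}(\varepsilon)\gtrsim d_2$.*

**Theorem 2 (Frequency masks).** *Under Assumption 1, if every $\pi_c\ge1/(2K)$ and $0<\varepsilon<1$, then*
$$\mathsf{Freq}(\varepsilon)\lesssim\frac{K^2s^{3/2}}{\Delta^2\varepsilon}.$$
*If $\varepsilon\le\kappa_0\min\{q,1/s\}$, some regular instance satisfies the reverse inequality.*

By Theorem 1, that instance has $\mathsf{Freq}(\varepsilon)\gtrsim s\,\mathsf{Fix}(\varepsilon)$.

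**Theorem 3 (Input-dependent masks).**

*(i) Under Assumption 1, the deterministic version of Algorithm 1 computes $c^\star(z)$ and $f_q^\star(z)$ for every $z$ with $\|z\|_1\le\sqrt s$. Under $P_0$, it makes at most $256Ks/\Delta^2$ reads in expectation.*

*(ii) Under Assumption 1, for $0<\varepsilon<1$,*
$$\mathsf{Ada}(\varepsilon)\lesssim\frac K{\Delta^2}\sqrt{s\log\frac K{\Delta\varepsilon}} .$$

*(iii) If $0\le\varepsilon\le\kappa_0\min\{q^2,K^2/s\}$, some regular instance has*
$$\mathsf{Ada}(\varepsilon)\gtrsim\frac K{\Delta^2}\min\Big\{s,\sqrt{s\log(1/\varepsilon)}\Big\},$$
*where $\log(1/0)=\infty$. This matches (i) and (ii) if also $\varepsilon\le\Delta/K$.*

Unsafe inputs may take more reads than safe ones. A monitor can enforce a hard budget by flagging every input that exhausts it. Markov's inequality and part (i) give the following guarantee.

**Corollary 1.** *Under Assumption 1, for $\varepsilon>0$, there is a detector that never reads more than $k+256Ks/(\Delta^2\varepsilon)$ neurons and has false-positive rate at most $q+\varepsilon$. It flags every input with $\|z\|_1\le\sqrt s$ that $f_q^\star$ flags.*

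The last result drops the requirement of agreeing with $f_q^\star$.

**Theorem 4 (Arbitrary detectors on a fixed mask).** *If $q\le\kappa_0$, there are a regular instance and an unsafe distribution $P_1$ for which $s^\star$ has AUROC one and $f_q^\star$ has true-positive rate one. Suppose a detector, which may know both distributions, reads only a fixed set $S$. If its false-positive rate is at most $q$ and its true-positive rate is at least $0.9$, then*
$$|S|\gtrsim\frac{K^2}{\Delta^2q}\min\Big\{\sqrt s,\frac Kq\Big\}.$$

**Proof idea.** Optimality of the centers limits the safe mass with margin at most $t$ to $4Kt/\Delta^2$. A fixed mask must provide the accuracy $t\asymp\varepsilon\Delta^2/K$ for all centers at once. Elimination pays for high accuracy only on rare inputs, and only for the centers still competing.

For the lower bounds, we place a small mass of *bridge* points between every pair of clusters. The cell of a bridge is decided by a narrow majority among its active features, which are hidden in two large blocks. The main difficulty is keeping the intended centers globally optimal, since moving many bridges together could lower the objective. Bridges to different partners pull a center in nearly orthogonal directions. This permits total bridge mass of order $K/\Delta^2$ times the margin, and a dual certificate rules out every competing set of centers.

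## 5 Discussion and Limitations

**Design.** A small scoring mask does not by itself imply a cheap detector, even under local sparsity. The results support choosing the routing neurons separately for each input. Doing so changes the worst-case dependence on $K$ from at least quadratic to linear and removes the factor $1/\varepsilon$.

**Scope of the upper bounds.** We study population-optimal centers and do not analyze their estimation. Optimality enters only through the centroid identity and Lemma 1. An arbitrary output of Lloyd's algorithm need not satisfy that lemma.

**Scope of the lower bounds.** These are worst-case results with unoptimized constants, and they make no numerical claim about the SAEs of Chen et al. (2026). In our instances, the scoring neuron has small amplitude, which their hypotheses allow. Local sparsity holds at radius $1/6$, and a much larger radius may make routing cheaper. The model does not cover routers that work directly on the residual stream. We claim tightness only in the ranges of Table 1.

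## A Related Work

### A.1 Reading few coordinates

Feature selection for $K$-means preserves the clustering cost with nearly linearly many coordinates (Boutsidis et al., 2009; Cohen et al., 2015). The closest work to ours is Herold et al. (2025). For arbitrary centers, they find a $(1+\epsilon)$-approximate nearest center with probability $1-\delta$ from $O(K\log(K/\delta)/(\epsilon^3\delta^2))$ coordinates. They also prove an $\Omega(K)$ lower bound.

Our target is the identity of the nearest center, on the distribution for which the centers are optimal. For this target we obtain matching bounds in the number of centers, sparsity, separation and error, and a polynomial gap between fixed and adaptive reading. Chen et al. (2026) note that masking does not control the statistical error of full-space clustering. They do not study the number of reads.

### A.2 Origins of the techniques

Lemma 1 is a form of Proposition 4 of Levrard (2018), and we include its short proof. Leverage-score sampling is taken from the feature selection literature above. Sampling by squared weights to estimate inner products appears in Clarkson et al. (2012).

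Algorithm 1 uses successive elimination (Even-Dar et al., 2006) and pruning of sorted lists (Fagin et al., 2003). LeJeune et al. (2019) apply adaptive coordinate sampling to nearest neighbors. Lemma 2 follows the linear programming duality approach to certifying a clustering, as in Awasthi et al. (2015).

## B Proofs for the Theory Section

Optimal centers satisfy $\mu_c=\mathbb E[Z\mid V_c]$. Under Assumption 1, they are therefore nonnegative, and $\|Z\|_1,\|\mu_c\|_1\le\sqrt s$. For the upper bounds, it suffices to recover $c^\star(Z)$.

### B.1 Mass near the cell boundaries

**Lemma 1** (after Levrard, 2018). *For $a\ne c$ and $t>0$,*
$$P_0(Z\in V_c,\ m_a(Z)\le t)\le\frac{4\pi_ct}{\|\mu_a-\mu_c\|^2}.$$
*In particular, $P_0(m(Z)\le t)\le4Kt/\Delta^2$.*

**Proof.** Put $w=\mu_a-\mu_c$ and $\lambda=2t/\|w\|^2$. Replace $\mu_c$ by $\nu=\mu_c-\lambda w$. With the assignments unchanged, the cost rises by $\pi_c\lambda^2\|w\|^2=4\pi_ct^2/\|w\|^2$. For $z\in V_c$,
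$$\|z-\nu\|^2-\|z-\mu_a\|^2=(1+\lambda)\big(2t-m_a(z)\big).$$
Hence reassigning a point with $m_a(z)\le t$ to $a$ saves at least $t$. By optimality, the total saving cannot exceed the rise in cost. ∎

### B.2 Upper bounds

**Proof of the upper bound in Theorem 1.** Include each feature $j$ in $S$ independently with probability $\rho_j$, where $\rho_j>0$ whenever some $\mu_{a,j}>0$. Route by maximizing the unbiased estimates
$$\widehat\psi_a(z)=2\sum_{j\in S}z_j\mu_{a,j}/\rho_j-\|\mu_a\|^2 .$$
Fix $a\ne c$ and put $w=\mu_a-\mu_c$. Suppose $w_j^2/\rho_j\le\sigma^2$ whenever $0<\rho_j<1$. Since $\|z\|\le1$, the variance of $\widehat\psi_a-\widehat\psi_c$ is at most $4\sigma^2$. By Chebyshev's inequality and Lemma 1, the probability that $Z$ lies in $V_c$ and is routed to $a$ is at most
$$\mathbb E\big[\min\{1,4\sigma^2/m_a^2\};V_c\big]\le\int_0^1P_0\big(V_c,\ m_a\le2\sigma/\sqrt y\big)\,dy\le\frac{16\pi_c\sigma}{\|w\|^2}.$$

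First take $\rho_j=\min\{1,\max_a\mu_{a,j}/t\}$ with $t=\varepsilon\Delta^2/(48K)$. When $\rho_j<1$, nonnegativity gives $|w_j|\le t\rho_j$, so we may use $\sigma=t$. The expected error is at most $16Kt/\Delta^2=\varepsilon/3$, and $\mathbb E|S|\le K\sqrt s/t$.

Next let $\ell_j$ be the squared norm of the projection of the $j$th basis vector onto the span of the centers. Then $\sum_j\ell_j\le K$ and $w_j^2\le\ell_j\|w\|^2$. Take $\rho_j=\min\{1,\ell_j/t^2\}$ with $t=\varepsilon\Delta/(48K)$, and use $\sigma=t\|w\|$. The expected error is at most $16Kt/\Delta=\varepsilon/3$, and $\mathbb E|S|\le K/t^2$.

In either case, Markov's inequality gives one set with error at most $\varepsilon$ and size at most $3\mathbb E|S|$. Take the smaller of the two sets. ∎

**Proof of the upper bound in Theorem 2.** Since $\sum_jp_j\le s$, a feature outside the $n$ most frequent has $p_j\le s/n$. For such a feature, $\mu_{a,j}\le p_j/\pi_a\le2Ks/n$. Omitting these features lowers each $\psi_a$ by an amount in $[0,4Ks^{3/2}/n]$. By Lemma 1, the routing error is at most $16K^2s^{3/2}/(\Delta^2n)$. ∎

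**Proof of Theorem 3(i) and (ii).** Suppose all estimates have the required accuracy. Then $c^\star(z)$ is never deleted, and a center $a$ surviving round $i$ has $m_a\le4t_i$. If $a$ is processed in round $i\ge1$, then either $a\ne c^\star$ and $m_a\le8t_i$, or $a=c^\star$ and $m\le8t_i$. By Lemma 1, this has probability at most
$$32(1+K\pi_a)\,t_i/\Delta^2. \tag{1}$$
The bound is trivial for $i=0$. Note that $\sum_a(1+K\pi_a)=2K$.

*Deterministic version.* Omitting the coordinates with $\mu_{a,j}\le t_i/(2\sqrt s)$ changes $\psi_a$ by at most $t_i$. After finitely many rounds the estimates are exact, and we then stop and break any tie by index. By (1), the expected number of reads is at most
$$\sum_a\frac{32(1+K\pi_a)}{\Delta^2}\sum_j\ \sum_{i:\,t_i<2\sqrt s\,\mu_{a,j}}t_i\ \le\ \sum_a\frac{128(1+K\pi_a)\sqrt s\,\|\mu_a\|_1}{\Delta^2}\ \le\ \frac{256Ks}{\Delta^2}.$$

*Randomized version.* Stop no later than the first round $I$ with $t_I\le\varepsilon\Delta^2/(32K)$, and use any survivor. For each pair $(a,i)$, form the unbiased estimate above with $\rho_j=\min\{1,32\mu_{a,j}^2/t_i^2\}$. Its variance is at most $t_i^2/8$, so it is inaccurate with probability at most $1/8$.

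Use the median of an odd number $L$ of independent copies, with fresh randomness for each pair. By Hoeffding's inequality, the median is inaccurate with probability at most $e^{-L/4}$. We can choose $L\lesssim\log(K/(\Delta\varepsilon))$ so that $K(I+1)e^{-L/4}\le t_I$. The error is then at most $t_I+P_0(m\le4t_I)\le\varepsilon$.

Allowing for inaccurate estimates changes the constant in (1) to $33$. Whether $a$ is processed in round $i$ is independent of the coordinates sampled for that pair. Coordinate $j$ is among them with probability at most $\min\{1,32L\mu_{a,j}^2/t_i^2\}$. Finally,
$$\sum_it_i\min\{1,x^2/t_i^2\}\le4x\qquad(x\ge0).$$
The expected number of reads is therefore
$$\lesssim\ \Delta^{-2}\sum_a(1+K\pi_a)\sqrt L\,\|\mu_a\|_1\ \le\ 2K\sqrt{sL}/\Delta^2 .\qquad ∎$$

### B.3 A certificate of global optimality

For a random vector $Y$, write $\Lambda(Y)=\sup_{\|w\|=1}\mathbb E\langle Y,w\rangle^2$. Its square root satisfies the triangle inequality. Set $\zeta=1/400$.

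**Lemma 2.** *Let $Z$ be a bounded random vector and $C\ne C'$ random labels, with $C$ uniform on $[K]$. Let $\mathcal B$ be an event independent of $C$, with probability $\beta\le1/8$. Put $\mu_c=\mathbb E[Z\mid C=c]$ and $W=Z-\mu_C$. Suppose that, for some $0<u\le\Delta^2/4$:*

- *(a) $\|\mu_c-\mu_a\|\ge\Delta$ for all $c\ne a$.*
- *(b) $\Lambda(W)\le\zeta\Delta^2/K$.*
- *(c) On $\mathcal B$, $\|Z-\mu_{C'}\|^2-\|W\|^2\ge u$. For every $a\ne C$, except $a=C'$ on $\mathcal B$, we have $\langle W,\mu_a-\mu_C\rangle\le\Delta^2/32$.*
- *(d) $\Lambda\big((Z-\mu_c)\mathbf 1\{\mathcal B,\ c\in\{C,C'\}\}\big)\le\zeta u/K$ for all $c$.*

*Then $(\mu_c)$ is the unique minimizer of $R$ up to relabeling, and $c^\star(Z)=C$.*

**Proof.** Rescale so that $\Delta=1$. By (a) and (c), $\mu_C$ is strictly the nearest center to $Z$. Let $\omega=u/2$ on $\mathcal B$ and $\omega=1/8$ elsewhere, and put $\bar\omega=\mathbb E\omega$. For a single vector $\nu$, define
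$$F_\nu=\omega+\|W\|^2-\|Z-\nu\|^2 .$$
We claim that $\mathbb E(F_\nu)_+\le\bar\omega/K$, with strict inequality unless $\nu$ is one of the $\mu_c$. Given the claim, any centers $\nu_1,\dots,\nu_K$ satisfy
$$\bar\omega+R(\mu)-R(\nu_1,\dots,\nu_K)=\mathbb E\max_aF_{\nu_a}\le\sum_a\mathbb E(F_{\nu_a})_+\le\bar\omega .$$
Thus $\mu$ is optimal, and every optimum uses only points among the $\mu_c$. Omitting one of them strictly increases the cost, which gives uniqueness.

To prove the claim, let $\mu_c$ be a center nearest to $\nu$. Put $\eta=\nu-\mu_c$, $r=\|\eta\|$, $\rho=\max\{r,1/2\}$ and $T=\langle W,\eta\rangle$. We repeatedly use $(2x-y)_+\le x^2/y$ for $y>0$.

*Points with $C\ne c$, excluding $\mathcal B\cap\{C'=c\}$.* Here $\|\nu-\mu_C\|\ge\rho$. By (c),
$$F_\nu=\omega-\|\nu-\mu_C\|^2+2\langle W,\mu_c-\mu_C\rangle+2T\le2T-\rho^2/4 .$$
By (b), these points contribute at most $4\zeta r^2/(K\rho^2)$.

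*Points in $\mathcal B\cap\{C'=c\}$.* By (c),
$$F_\nu\le2\langle Z-\mu_c,\eta\rangle-u/2-r^2 .$$
By (d), they contribute at most $\zeta ur^2/(K(u/2+r^2))$. The first two groups together contribute at most $\zeta\min\{18r^2,5\}/K$.

*Points with $C=c$.* Here $F_\nu=\omega-r^2+2T$, with conditional mean $\bar\omega-r^2$. Suppose first that $r\le1/4$. The negative part of $F_\nu$ is at most $16T^2$ off $\mathcal B$ and at most $r^2+2T^2/u$ on $\mathcal B$. Using (b) and (d), and adding all three groups, gives
$$K\,\mathbb E(F_\nu)_+\le\bar\omega-(1-\beta-36\zeta)r^2 .$$
If $r>1/4$, use instead $(F_\nu)_+\le(\omega-1/32)_++2T^2/r^2$ on $\{C=c\}$. Adding all three groups gives
$$K\,\mathbb E(F_\nu)_+\le\bar\omega-(1-\beta)/32+7\zeta<\bar\omega .$$
This proves the claim. ∎

### B.4 The hard instances

**Parameters.** Let $h$ be a positive multiple of $16$ with $3h+3\le s$. Let $g$ be even with $\sqrt h\le g\le h/4$, and let $Q\ge32$ be a power of two. Put $N=hQ$ and $\alpha=1/(2\sqrt h)$.

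Fix a linear code in $\mathbb F_Q^h$ such that both it and its dual have minimum distance greater than $h/4$. One exists by the Gilbert–Varshamov argument. Indeed, at most $2^hQ^{h/4}$ nonzero vectors have weight at most $h/4$. Each lies in a uniform subspace of dimension $h/2$ with probability at most $Q^{-h/2}$, and likewise in its dual. The union bound is $2^{h+1}Q^{-h/4}<1$. By the dual distance, any $h/4$ symbols of a uniform codeword are independent and uniform.

**Features.** There is a scoring feature $0$ and one cluster feature $e_c$ for each $c\in[K]$. Each $c$ also has a block of $N$ *tags* $e_{c,i,y}$, indexed by $i\in[h]$ and $y\in\mathbb F_Q$. We identify features with basis vectors. Let $\mathbf 1_{c,i}=\sum_ye_{c,i,y}$ and $\mathbf 1_c=\sum_i\mathbf 1_{c,i}$.

**Type I.** Draw a uniform ordered pair $(C,C')$ of distinct labels, called the *owner* and the *partner*. Independently draw a uniform codeword $x$. Apart from feature $0$, the vector $Z$ is defined as follows.

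- With probability $1-\beta$, it is the *anchor* $\Delta e_C+\frac\alpha2\sum_ie_{C,i,x_i}$.
- With probability $\beta$, it is the *bridge* $\Delta(e_C+e_{C'})+\alpha\sum_ie_{J_i,i,x_i}$. Here $J\in\{C,C'\}^h$ is independent of $x$ and uniform among sequences with exactly $(h+g)/2$ entries equal to $C$.

**Type II.** Take $g=h/4$ and make two changes. An anchor is now $\Delta e_C+\frac12e_{C,i,y}$ with $(i,y)$ uniform. There are also $KN/4$ disjoint groups of $h$ *decoy* features. Every point activates one independent uniform group, with amplitude $\alpha$.

In both types, let $\theta$ be the mean value, for an anchor, of a tag in the owner's block. Set $u=\theta\alpha g$. Thus
$$\text{type I: }\ \theta=\frac\alpha{2Q},\ \ u=\frac g{8N};\qquad\quad\text{type II: }\ \theta=\frac1{2N},\ \ u=\frac{\sqrt h}{16N}.$$
For a small absolute constant $\kappa_1\le10^{-3}$, fixed in the next proof, set
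$$\beta=\kappa_1Ku/\Delta^2. \tag{2}$$

**The scoring feature.** Give the first $\lfloor K/2\rfloor$ labels the color $\chi_c=2$ and the others the color $\chi_c=4$. Anchors have $Z_0=b(\chi_C+U)$, where $U$ is independent and uniform on $[-1,1]$. In the *pure* version, bridges have $Z_0=b\chi_C$. In the *mixed* version, they have $Z_0=b\chi_C$ or $b\chi_{C'}$ according to an independent fair coin.

**Lemma 3.** *Suppose $\beta\le\kappa_1/2$. Suppose also that $Q\ge10^4/\Delta^2$ in type I, that $Q\ge10^4K/\Delta^2$ in type II, and that $\beta\le q$ in the mixed version. Then the instance is regular for all sufficiently small $b>0$. A bridge with $Z_0\in\{2b,4b\}$ is assigned to its owner, and $f_q^\star$ flags it exactly when $Z_0\ne b\chi_C$.*

**Proof.** For small $b$, we have $\|Z\|^2\le2\Delta^2+1/2+25b^2\le1$. Also $\|Z\|_0\le2h+3\le s$, and (2) gives $u\le\Delta^2/(2K)$.

We apply Lemma 2 with $\mathcal B$ the bridge event. It suffices to verify (a)–(d) strictly at $b=0$. Since $Z_0\le5b$, they then persist for small $b$, as does the assignment of a bridge of either color. We use the following consequence of Cauchy–Schwarz:
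$$\|Y\|\le1\quad\Longrightarrow\quad\Lambda(Y)\le\max_j\Pr(Y_j\ne0). \tag{3}$$

*Centers and (a).* The center $\mu_c$ has value $\Delta$ on $e_c$ and $\beta\Delta/(K-1)$ on the other cluster features. Its values on its own tags and on all other tags are, respectively,
$$\theta_1=(1-\beta)\theta+\frac{\beta\alpha}{2Q}\Big(1+\frac gh\Big),\qquad\theta_0=\frac{\beta\alpha}{2Q(K-1)}\Big(1-\frac gh\Big).$$
Its decoy part does not depend on $c$. Hence all centers have the same norm, and
$$\mu_c-\mu_a=\Delta'(e_c-e_a)+\theta'(\mathbf 1_c-\mathbf 1_a),$$
where $\Delta'=\Delta(1-\beta/(K-1))$ and $\theta'=\theta_1-\theta_0$. We have $(1-\beta)\theta\le\theta'\le\theta_1\le\alpha/Q$. Since $\sqrt2\Delta'>\Delta$, condition (a) holds.

*Condition (b).* Every tag and decoy has frequency at most $1/(KQ)$. Conditional variances are bounded by conditional second moments, so (3) gives
$$\Lambda(W)\le\Lambda(Z-\Delta e_C)\le\frac{2\beta\Delta^2}K+\frac2{KQ}<\frac{\zeta\Delta^2}K .$$

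*Condition (c).* The margin of a bridge against its partner is
$$2\langle Z,\mu_C-\mu_{C'}\rangle=2\theta'\alpha g>u .$$
In the remaining cases, the cluster features make a nonpositive contribution to $\langle W,\mu_a-\mu_C\rangle$. The tag parts of $Z$ and $\mu_C$ each have $\ell_1$ norm at most $\alpha h$. The tags therefore contribute at most $2\theta'\alpha h\le1/(2Q)<\Delta^2/32$.

*Condition (d).* Condition on being a bridge with endpoint $c$, an event of probability $2\beta/K$. The other endpoint $a$ is uniform. We show that the conditional value of $\Lambda(Z-\mu_c)$ is $\lesssim\Delta^2/K$, treating each group of features separately.

- On cluster features, $Z-\mu_c=\Delta(e_a-\beta\,\mathbb Ee_a)$, which has $\Lambda\le\Delta^2/(K-1)$.
- On decoys, $\Lambda\le1/(KQ)$ by (3).
- On tags outside block $c$, (3) gives $\Lambda\le1/((K-1)Q)$ for $Z$. The corresponding part of $\mu_c$ has squared norm $(K-1)N\theta_0^2\le1/((K-1)Q)$.
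- On block $c$ in type II, the same two quantities are at most $1/Q\le\Delta^2/K$.

For block $c$ in type I, let $X$ be the part of $Z$ in that block. Put $\xi_i=1$ if $J_i=c$ and $\xi_i=-1$ otherwise. Then
$$X-\theta_1\mathbf 1_c=\big(X-\mathbb E[X\mid J]\big)+\theta\sum_i\xi_i\mathbf 1_{c,i}-\frac{\beta\theta g}h\mathbf 1_c .$$
Pairwise independence of the symbols bounds $\Lambda$ of the first term by $\alpha^2/Q\le u$. The signs $\xi_i$ are exchangeable and sum to $\pm g$. Thus $\mathbb E\xi\xi^\top$ has eigenvalues $g^2/h$ and $(h-g^2/h)/(h-1)$, both at most $g$. The second term therefore has $\Lambda\le\theta^2Qg=u/2$. The third has squared norm at most $g^2/(16hN)\le u$. Since $u\le\Delta^2/K$, the conditional bound follows.

The left side of (d) is thus $\lesssim\beta\Delta^2/K^2=\kappa_1u/K$, with an implied constant independent of $\kappa_1$. Fix $\kappa_1$ small enough that (d) is strict. Lemma 2 now gives Assumption 1 and the first regularity condition.

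*Local sparsity.* Different decoy groups give squared distance at least $1/2$. Different sets of occupied blocks give at least $1/16$. With the same occupied blocks, different codewords give at least $2(h/4)(\alpha/2)^2=1/32$, and different tags of type II anchors give $1/2$. Each bound exceeds $1/36$. A neighborhood of radius $1/6$ therefore uses at most $2h$ tags, $h$ decoys, two cluster features and feature $0$.

*The score.* Feature $0$ has frequency one, and every other frequency is at most $(1+\beta)/K\le3/5$. Hence $S^\star=\{0\}$, with the required gap. Since $|\mu_{c,0}-b\chi_c|\le b\beta$, the scores fall into three groups.

- Anchor scores are at most $b(1+\beta)$ and have density at most $1/b$.
- Bridges showing the owner's color score at most $b\beta$.
- The remaining bridges score between $b(2-\beta)$ and $b(2+\beta)$, and have mass at most $q$.

Moreover, $P_0(s^\star\le b/3)\le1/3+\beta<1-q$. It follows that $b/3\le\tau_q\le b(1+\beta)$. All bridge scores are at distance at least $b/4$ from $\tau_q$, on the stated sides. Thus $P_0(|s^\star-\tau_q|\le t)\le2t/b$ for $t<b/4$, and the bound $4t/b$ is trivial for larger $t$. ∎

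### B.5 Finding the owner of a bridge

In type I, fix two labels $c,a$ and a value of $Z_0$. Let $\Pr_c$ and $\Pr_a$ denote probabilities for bridges with these endpoints and this value, owned by $c$ and by $a$ respectively. Put
$$\delta=\tfrac14e^{-10g^2/h}.$$

**Lemma 4.** *Fix a procedure and an output value. Let $E$ be the event that it returns this value after at most $N/100$ reads in blocks $c$ and $a$. If $\Pr_c(E)\ge3/4$, then $\Pr_a(E)\ge\delta$.*

**Proof.** Features outside the two blocks take the same fixed values under both laws, so we ignore them. Call a read of $e_{c,i,y}$ or $e_{a,i,y}$ a *hit* if $x_i=y$ and no earlier hit had index $i$. Put $t=h/4$ and $n=\lfloor N/100\rfloor$.

Fix $J$ and the procedure's random seed. A read that is not a hit either returns zero or has an answer determined by an earlier hit. The times of the first $t$ hits therefore determine the run up to the last of them. In particular, they determine the values of $t$ distinct symbols of $x$. By $t$-wise independence, the probability of $t$ hits within $n$ reads is at most
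$$\binom ntQ^{-t}\le(4e/100)^t\le1/4 .$$
Let $E'$ be the part of $E$ with fewer than $t$ hits. Then $\Pr_c(E')\ge1/2$.

Now fix the seed and $x$, whose joint law is the same for both owners. The event $E'$ is determined by adaptively revealing $t$ distinct entries of $J$, padding with unused entries if necessary. By exchangeability, the revealed values are draws without replacement from an urn with $(h\pm g)/2$ copies of $c$.

Since $g,t\le h/4$, the two conditional probabilities at each draw lie in $[1/8,7/8]$ and differ by at most $4g/(3h)$. The Bernoulli relative entropy is at most $(p-p')^2/(p'(1-p'))$, so the total relative entropy is at most $5g^2/h$. Averaging over the seed and $x$, data processing gives
$$\frac{5g^2}h\ge\Pr_c(E')\log\frac1{\Pr_a(E')}-\log2 .$$
Hence $\Pr_a(E')\ge\delta$. ∎

Call a bridge *bichromatic* if its endpoints have different colors. Such bridges have total mass at least $\beta/2$. For a set $S$ of features, let $S_c$ be its intersection with block $c$. Each color has at least $K/3$ labels, so for a uniform bichromatic pair $\{c,a\}$,
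$$\mathbb E\big(|S_c|+|S_a|\big)\le3|S|/K. \tag{4}$$

In the mixed version, divide the bichromatic bridges into *classes* according to their unordered endpoints and the value of $Z_0$. The classes are equally likely. Within each class, the owner is uniform, and the two owners give opposite decisions.

**Lemma 5.** *For a mixed type I instance satisfying Lemma 3, if $\varepsilon<\beta\delta/8$, then*
$$\mathsf{Fix}(\varepsilon)\ge KN/600,\qquad\mathsf{Ada}(\varepsilon)\ge\beta N/6400 .$$

**Proof.** The average conditional error over classes is less than $\delta/4$. In at least half of the classes, it is therefore less than $\delta/2$, and hence less than $\delta$ under each owner.

Take such a class, and let $c$ be the endpoint whose color is shown. Output $0$ is correct under $\Pr_c$ and wrong under $\Pr_a$. Lemma 4 gives $\Pr_c(E)<3/4$ for this output. But its total probability under $\Pr_c$ exceeds $1-\delta\ge7/8$. So with $\Pr_c$-probability at least $1/8$, the procedure makes more than $N/100$ reads in the two blocks.

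The expected number of reads is thus at least
$$\frac\beta2\cdot\frac12\cdot\frac12\cdot\frac18\cdot\frac N{100}.$$
We may assume that no feature is read twice. A fixed mask must therefore have $|S_c|+|S_a|>N/100$ for at least half of the bichromatic pairs. Apply (4). ∎

### B.6 Lower bounds

Put $\kappa_2=\kappa_1/(16\cdot10^4)$. In type I, suppose a target mass $\beta_0>0$ satisfies
$$\beta_0\le\kappa_2\min\{1,K/\sqrt h\}. \tag{5}$$
Choose the power of two $Q$ for which (2) gives $\beta\in[\beta_0,2\beta_0)$. Since $g\ge\sqrt h$, we have $Q\ge10^4/\Delta^2$ and $\beta\le\kappa_1/2$. Lemma 3 therefore applies, provided $2\beta_0\le q$ in the mixed version. Also,
$$\beta N=\frac{\kappa_1Kg}{8\Delta^2}. \tag{6}$$

**Proof of the lower bound in Theorem 1.** Use the mixed type I instance with $\beta_0=64e^{10}\varepsilon$ and $h=g^2$. Let $g$ be the largest multiple of $4$ satisfying $3g^2+3\le s$ and $g\le\kappa_2K/\beta_0$. For small $\kappa_0$, we have $g\ge4$, condition (5), and $2\beta_0\le q$. Moreover, $g\asymp\min\{\sqrt s,K/\varepsilon\}$.

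Here $\delta=e^{-10}/4$, so $\varepsilon<\beta\delta/8$. Lemma 5 and (6) give
$$\mathsf{Fix}(\varepsilon)\ge KN/600\asymp K^2g/(\Delta^2\varepsilon).$$
Finally, $d_2=KN+K+1\le2KN$. ∎

**Proof of the lower bound in Theorem 2.** Use the mixed type II instance with the largest permitted $h$, so that $h\asymp s$. Choose $Q$ so that $\beta\in[5\varepsilon,10\varepsilon)$. By (2),
$$Q=\frac{\kappa_1K}{16\sqrt h\,\Delta^2\beta}.$$
For $\varepsilon\le\kappa_0\min\{q,1/s\}$, Lemma 3 applies and $\beta h\le1$.

Each tag has frequency $(1-\beta+\beta h)/(KN)\le2/(KN)$. Each of the $hKN/4$ decoys has frequency $4/(KN)$. A frequency mask of size at most $hKN/4$ therefore contains no tag. Within a class, the features other than tags are independent of the owner. Any procedure using such a mask has error at least $\beta/4>\varepsilon$. Hence
$$\mathsf{Freq}(\varepsilon)>hKN/4\asymp K^2s^{3/2}/(\Delta^2\varepsilon).\qquad ∎$$

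**Proof of Theorem 3(iii).** Use the mixed type I instance with the largest permitted $h$ and $\beta_0=\kappa_2\min\{q,K/\sqrt s\}$. Let $g$ be the largest even integer not exceeding
$$\min\Big\{h/4,\ \sqrt{h\log(1/\varepsilon)/20}\Big\}.$$
For small $\kappa_0$, we have $g\ge\sqrt h$ and $\sqrt\varepsilon<\beta_0/32$. Since $\delta>0$ and $\delta\ge\sqrt\varepsilon/4$, it follows that $\varepsilon<\beta\delta/8$. Lemma 5 and (6) give $\mathsf{Ada}(\varepsilon)\gtrsim Kg/\Delta^2$, which is the claimed bound. ∎

**Proof of Theorem 4.** Use the pure type I instance with $\beta_0=32e^{10}q$. Choose $g$ and $h=g^2$ from $\beta_0$ as in the proof of Theorem 1. Let $P_1$ be the law of a bichromatic bridge with $Z_0$ replaced by $b\chi_{C'}$. By Lemma 3, these points are still assigned to their owners. Safe scores are at most $b$ and unsafe scores equal $2b$. Thus the AUROC and the true-positive rate of $f_q^\star$ are both one.

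Suppose a detector has true-positive rate at least $0.9$ and reads only $S$, where $|S|\le KN/3000$. By Markov's inequality, at least $60\%$ of the ordered bichromatic pairs $(c,a)$ have conditional detection probability at least $3/4$. By (4), at most $10\%$ have $|S_c|+|S_a|>N/100$.

For at least half of the pairs, Lemma 4 therefore applies with $Z_0=b\chi_a$ and output $1$. With this value of $Z_0$, the law $\Pr_a$ is that of a *safe* bridge with owner $a$ and partner $c$. The false-positive rate is thus at least $\beta\delta/4\ge2q$. Consequently, a false-positive rate of at most $q$ requires
$$|S|>\frac{KN}{3000}\asymp\frac{K^2}{\Delta^2q}\min\Big\{\sqrt s,\frac Kq\Big\}.\qquad ∎$$
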